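# Reducing the Alphabet without Membership Queries Is Equivalent to Learning DNF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beimel and Kushilevitz showed how to turn an algorithm that learns a class of unions of $t$ boxes in $\{0,\ldots,\ell-1\}^n$ in time $\mathrm{poly}(n,t,\ell)$ into one that runs in time $\mathrm{poly}(n,t,\log\ell)$. Their conversion asks membership queries even when the given algorithm does not. We ask whether it has to, and prove: (1) Membership queries can be avoided for all such classes if and only if DNF formulae are learnable from equivalence queries in polynomial time. Hence, under well-studied hardness assumptions, they cannot be avoided. (2) The threshold is a linear dependency on $\ell$. The equivalence in (1) already holds for algorithms that ask $\ell\cdot\mathrm{poly}(n,t)$ equivalence queries, whereas every algorithm that asks $\ell^{1-\varepsilon}\cdot\mathrm{poly}(n,t)$ of them can be converted unconditionally. (3) Even $(n+t)^{1-\varepsilon}$ membership queries do not suffice, unless DNF formulae are learnable with polynomial advice.

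**Key Words.** Boxes, DNF, Exact learning, Membership queries, Sensitive letters, Dispersers.

## 1. Introduction

A union of $t$ boxes in $\{0,\ldots,\ell-1\}^n$ has a description of $O(nt\log\ell)$ bits, but the natural learning algorithms spend time on each of the $\ell$ letters. The main result of Beimel and Kushilevitz [4] removes this cost in general. Only $2nt$ letters are *sensitive*, membership queries can locate them, and any $\mathrm{poly}(n,t,\ell)$ algorithm can then be run on those letters alone. All that is required is that the class be closed under deleting letters. The method was later adapted to learning under the uniform distribution [3].

Without membership queries, the results we know of are of two kinds. (1) Particular algorithms have been made polynomial in $\log\ell$. Examples are Winnow over boxes [13] and the elimination algorithm for $O(1)$-degenerate boxes [4, Section 5]; the authors of [4] point out that the latter conversion is tailored to its algorithm. (2) There are general theorems about the related problem of irrelevant attributes. Blum, Hellerstein, and Littlestone [6] show that membership queries make algorithms attribute-efficient. They also show that an algorithm that is already attribute-efficient can handle infinitely many attributes without these queries.

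We ask whether the general conversion of [4] needs its membership queries. That is, can a class of unions of boxes be easy to learn from equivalence queries over every alphabet of polynomial size, and hard over large alphabets? Boolean examples in which membership queries help do not answer this, as they are already hard for $\ell=2$. There is also a reason to expect that no such class exists: each target is just a stretched copy of a target over $2nt+1$ letters, and that target is easy. We show:

1. The conversion is possible without membership queries, for every class closed under deleting letters, if and only if DNF is learnable from equivalence queries in polynomial time (Theorem 4.5). DNF is not even PAC learnable if random $K$-SAT is hard to refute [8], or if random local pseudorandom generators achieve every polynomial stretch [9]. Under either assumption the answer is therefore negative, and by the equivalence, hardness of DNF is the weakest assumption that can yield this answer.
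2. The class that witnesses the equivalence is learnable with $\ell\cdot\mathrm{poly}(n)$ queries. This exponent of $\ell$ is optimal: a bound of $\ell^{1-\varepsilon}\cdot\mathrm{poly}(n,t)$ queries can always be improved to $\mathrm{poly}(n,t)\cdot\log\ell$ queries and $\mathrm{poly}(n,t,\log\ell)$ time (Theorem 5.1).
3. A conversion with $(n+t)^{1-\varepsilon}$ membership queries would give a nonuniform algorithm for DNF (Theorem 4.6). A conversion without membership queries that works only for $k$-degenerate boxes, for any unbounded $k$, would learn juntas of unbounded size (Remark 4.7).

Classes whose examples gradually disclose the target were built from one-way functions in [10] and [16], in order to separate computational from information-theoretic sample complexity. Those classes remain learnable in polynomial time. Our construction uses no cryptography, and its examples are forced to disclose the target only when the alphabet is small.

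The two directions of the first result are proved separately. In Section 3 we reduce arbitrary unions of boxes to DNF without membership queries. Section 4 contains the main construction, which gives the converse and the third result. Sublinear query bounds are treated in Section 5.

## 2. Preliminaries

**2.1. *The Learning Model.*** We work in Angluin's model [1]. An *equivalence query* (EQ) presents a hypothesis $h$, which may be any circuit. The reply is YES if $h$ equals the target $f$, and otherwise it is a point on which they differ. A *membership query* (MQ) returns the value of $f$ at a chosen point. A class is *EQ-learnable* if it can be learned with EQs alone.

Algorithms are deterministic and stop only upon a YES. They are given $n$, $\ell$, and an upper bound $t$ on the number of boxes or terms (an unknown $t$ is handled by doubling). Logarithms are to base 2. We use two standard facts.

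FACT 2.1 [12]. *If the target is a disjunction of at most $m$ out of $N\ge2$ known boolean features, then algorithm* WINNOW *learns it with $O(m\log N)$ EQs. Its running time is polynomial in $N$ and in the time needed to evaluate the features.*

FACT 2.2 [12], [15]. *Let $\mu$ be a map computable in polynomial time. Suppose that every function in a class $\mathcal D$ equals $F\circ\mu$ for some $F$ of polynomially related size in a class $\mathcal C$. If $\mathcal C$ is EQ-learnable in polynomial time, then so is $\mathcal D$.*

To see Fact 2.2, replace each query $h$ by $h\circ\mu$ and each counterexample $y$ by $\mu(y)$, and stop at the first YES.

**2.2. *Closed Classes of Boxes.*** Write $[\ell]=\{0,\ldots,\ell-1\}$. A *box* in $[\ell]^n$ is a product of $n$ intervals. It is *$k$-degenerate* if at most $k$ of these intervals differ from $[\ell]$. We identify a union of boxes with its indicator function.

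Let $0\in L\subseteq[\ell]$. As in [4], $f_L$ is the restriction of $f$ to $L^n$, and $\lfloor a\rfloor$ is the largest letter of $L$ that does not exceed $a$. Points are rounded coordinatewise. We regard $f_L$ as a function on $[|L|]^n$ by numbering $L$ in increasing order. If $f$ is a union of at most $t$ boxes, the same holds for $f_L$.

A class is *closed* if it contains $f_L$ whenever it contains $f$. Some condition of this kind is needed for any conversion: otherwise a class could be defined only for alphabets so large that time $\mathrm{poly}(\ell)$ allows exhaustive search.

A letter $\sigma\ge1$ is *sensitive* for $f$ if changing one coordinate of some point from $\sigma-1$ to $\sigma$ changes the value of $f$. The following is the content of [4, Section 4].

THEOREM 2.3 [4]. *A union of $t$ boxes has at most $2nt$ sensitive letters. A closed class of unions of boxes that is learnable in time $\mathrm{poly}(n,t,\ell)$ is learnable with EQs and MQs in time $\mathrm{poly}(n,t,\log\ell)$.*

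**2.3. *Dispersers.*** Ta-Shma, Umans, and Zuckerman [17] construct explicit dispersers on $\lambda$-bit strings, for every min-entropy and every constant error, with seed length $O(\log\lambda)$ and entropy loss $O(\log\lambda)$. We use them in the following form.

THEOREM 2.4 [17]. *There are a polynomial $D=D(\lambda)$ and functions $H_{r,1},\ldots,H_{r,D}\colon\{0,1\}^\lambda\to\{0,1\}^r$, for all $\lambda\ge2$ and $r\ge1$, uniformly computable in time $\mathrm{poly}(\lambda,r)$, such that every set $X\subseteq\{0,1\}^\lambda$ of size at least $D2^r$ satisfies*
$$\Big|\bigcup_{\alpha=1}^{D}H_{r,\alpha}(X)\Big|\ge\tfrac34\cdot2^r .$$

Here the error is $1/4$, the output is truncated to $r$ bits, and $D$ bounds both the number of seeds and the factor due to the entropy loss. If $D2^r>2^\lambda$ the requirement is empty. Strings of length less than $\lambda$ are padded with zeros before $H_{r,\alpha}$ is applied.

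## 3. Learning Boxes Using DNF

Writing letters in unary turns a box into a term, but needs about $n\ell$ variables. Writing them in binary can turn one box into exponentially many terms. We avoid both costs by expressing membership in a box as the disjointness of two small sets, and then hashing the sets. Hashing of this kind goes back to Bloom filters [5], and is used in [11] to reduce the dimension of disjointness problems.

LEMMA 3.1. *There is a map $\mu$ from $[\ell]^n$ to boolean vectors, computable in time $\mathrm{poly}(n,\log\ell)$, such that every union of $t$ boxes equals $F\circ\mu$ for a DNF formula $F$ with $t\cdot\mathrm{poly}(n,\log\ell)$ terms.*

PROOF. Let $d=\lceil\log\ell\rceil\ge1$. Consider the pairs $(i,I)$, where $i$ is a coordinate and $I$ is a dyadic subinterval of $[2^d]$, and identify them with distinct integers in $[N]$, where $N=n2^{d+1}$. For a point $x$, let $P(x)$ consist of the $n(d+1)$ pairs with $x_i\in I$.

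The complement of an interval in $[2^d]$ is a union of at most $2d$ dyadic intervals. Hence for every box $B$ there is a set $Q(B)$ of at most $2nd$ pairs such that $x\in B$ if and only if $P(x)\cap Q(B)=\emptyset$.

Let $m=2n^2d(d+1)\lceil\log N\rceil$. If the two sets are disjoint, then the product of $|a-b|$ over all $a\in P(x)$ and $b\in Q(B)$ is a positive integer smaller than $2^m$. One of the first $m$ primes does not divide it, and the sets remain disjoint modulo that prime. If the two sets intersect, then they intersect modulo every prime.

For each $p$ among the first $m$ primes and each $c\in[p]$, let the bit $y_{p,c}$ of $\mu(x)$ indicate whether $P(x)$ has an element congruent to $c$ modulo $p$. There are $\mathrm{poly}(m)$ such bits, and
$$x\in B\iff\bigvee_p\ \bigwedge_{b\in Q(B)}\overline{y_{p,\;b\bmod p}}\ .$$
Let $F$ be the disjunction of these formulae over the $t$ boxes. $\square$

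By Fact 2.2 we obtain:

COROLLARY 3.2. *If DNF is EQ-learnable in polynomial time, then the class of all unions of boxes is EQ-learnable in time $\mathrm{poly}(n,t,\log\ell)$.*

## 4. Learning DNF Using Alphabet Reduction

In this section we embed DNF in a closed class that is easy over small alphabets. Call the description of a DNF formula its *key*. We add variables $x_j$, and force the value 1 unless each $x_j$ reports correctly whether a hash of the input equals a hash of the key. It reports "equal" by taking a special letter $\theta_j$.

Over a large alphabet one can report correctly without knowing the key: let $\theta_j$ be the hash of the key, and let $x_j$ be the hash of the input. Over $\ell$ letters, a list of reports can be correct for at most $\ell$ of the hash values that occur in it. Dispersers ensure that few keys survive all these constraints. The constraints apply to every prefix of the key, so the survivors can be found bit by bit. For the use of extractors as codes see [18]; a similar recursion on parts of the message makes decoding efficient in [14].

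**4.1. *The Class.*** Fix a nondecreasing function $k(\cdot)$, computable in polynomial time, with $3\le k(v)\le v$ for all $v\ge3$. For a given $v\ge3$ put
$$k=k(v),\qquad\lambda=2v^2,\qquad w=\lceil\log\lambda\rceil,\qquad r^*=(k-1)w,\qquad D=D(\lambda).$$

A *key* $\kappa\in\{0,1\}^\lambda$ describes $v$ terms over the variables $u_1,\ldots,u_v$, each by the characteristic vector of its set of literals. Let $g_\kappa$ be the disjunction of those terms that have at most $k$ literals. Every $k$-DNF with $v$ variables and at most $v$ terms equals some $g_\kappa$.

A *test* is a tuple $j=(i,r,\alpha,\beta)$ with $1\le i\le\lambda$, $1\le r\le r^*$, and $1\le\alpha,\beta\le D$. We call $i$ its *level*. There are $J=\lambda r^*D^2$ tests. For $u\in\{0,1\}^v$ and a string $\kappa$ of length at least $i$, define
$$\varphi_j(u)=H_{r,\alpha}(u),\qquad\psi_j(\kappa)=H_{r,\beta}(\kappa_1\cdots\kappa_i).$$

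Cut each $\varphi_j(u)$ into at most $k-1$ pieces of at most $w$ bits. Construct, in time $\mathrm{poly}(v)$, a circuit $\Gamma$ of fan-in two with input $u$. For every test, every piece, and every possible value of the piece, $\Gamma$ has a gate indicating that the piece has this value. Let $\Gamma(u)$ be the list of the values of all its gates.

Our functions have $v$ input variables, one variable for each gate of $\Gamma$, and one variable $x_j$ for each test. We add unused variables to make the total $n=v^c$, for a fixed constant $c$. All variables range over $[\ell]$, but the input and gate variables are read as bits, with every nonzero letter read as 1. We write a point as $(u,z,x)$, where $u$ and $z$ are these two bit strings.

DEFINITION 4.1. Let $\kappa$ be a key and $\theta\in([\ell]\cup\{\bot\})^J$, where $\bot$ is not a letter. Set $f_{\kappa,\theta}(u,z,x)=1$ if and only if at least one of the following holds:

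- (A) $g_\kappa(u)=1$.
- (B) $z\ne\Gamma(u)$.
- (C) For some test $j$, exactly one of the equalities $x_j=\theta_j$ and $\varphi_j(u)=\psi_j(\kappa)$ is true.

The class $\mathcal C_k$ consists of these functions, for all $v$, $\ell$, $\kappa$, and $\theta$.

LEMMA 4.2. *The class $\mathcal C_k$ is closed. Each of its functions on $n$ variables is a union of at most $n^2$ boxes, all of them $k(n)$-degenerate.*

PROOF. Let $0\in L\subseteq[\ell]$. Renumbering $L$ does not change which letters are nonzero. Hence $(f_{\kappa,\theta})_L=f_{\kappa,\theta'}$, where $\theta'_j$ is the number of $\theta_j$ in $L$ if $\theta_j\in L$, and is $\bot$ otherwise.

Condition (A) is a union of at most $v$ boxes that are $k$-degenerate. Condition (B) says that some gate disagrees with its inputs, which takes at most four 3-degenerate boxes per gate.

When (B) fails, the equality $\varphi_j(u)=\psi_j(\kappa)$ is equivalent to a conjunction $Z_j$ of at most $k-1$ gate variables. When (B) holds, the function is 1 in any case. We may therefore replace the equality by $Z_j$ in (C). Test $j$ then contributes $Z_j\wedge(x_j\ne\theta_j)$, which is a union of at most two $k$-degenerate boxes. It also contributes the 2-degenerate box $\overline{\zeta}\wedge(x_j=\theta_j)$ for each variable $\zeta$ of $Z_j$.

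Altogether there are at most $(k+1)n\le n^2$ boxes, and $k=k(v)\le k(n)$. $\square$

**4.2. *Learning the Class over Small Alphabets.*** Let $r$ be the least integer with $2^r>2D^2\ell$, and let $M=D2^r$. Thus $M\le4D^3\ell$.

Let $S$ be a set of points. We say that $\pi\in\{0,1\}^i$ is *plausible* for $S$ if for every test $j$ of level $i$ there is some $a\in[\ell]\cup\{\bot\}$ such that
$$x_j=a\iff\varphi_j(u)=\psi_j(\pi)\qquad\text{for all }(u,z,x)\in S.\tag{1}$$
This can be checked in time $\mathrm{poly}(n,\ell,|S|)$. If $f_{\kappa,\theta}$ is 0 on all of $S$, then every prefix of $\kappa$ is plausible, with $a=\theta_j$. The next claim is where the size of the alphabet matters.

CLAIM 4.3. *Suppose that $r\le r^*$ and that $S$ consists of $M$ points with distinct strings $u$. Then, for each $1\le i\le\lambda$, fewer than $M$ strings of length $i$ are plausible for $S$.*

PROOF. Let $U$ be the set of strings $u$ that occur in $S$, and suppose that $P$ is a set of $M$ plausible strings of length $i$. By Theorem 2.4, each of the sets $\bigcup_\alpha H_{r,\alpha}(U)$ and $\bigcup_\beta H_{r,\beta}(P)$ contains at least three quarters of $\{0,1\}^r$. They therefore share at least $2^{r-1}>D^2\ell$ elements. So there are $\alpha$ and $\beta$ for which
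$$Y=H_{r,\alpha}(U)\cap H_{r,\beta}(P)$$
has more than $\ell$ elements. Consider the test $j=(i,r,\alpha,\beta)$.

For each $y\in Y$ choose a point of $S$ with $\varphi_j(u)=y$. There are only $\ell$ letters, so the points chosen for two different elements $y,y'\in Y$ have the same letter $x_j$. Take $\pi\in P$ with $\psi_j(\pi)=y$, and let $a$ be as in (1). The point chosen for $y$ shows that the common letter is $a$. The point chosen for $y'$ shows that it is not $a$, a contradiction. $\square$

Figure 1 gives the learning algorithm for the case $r\le r^*$.

> ALGORITHM RECOVER_KEY
>
> 1. $S\leftarrow\emptyset$. Each string $u$ that occurs in $S$ will have its own copy $W_u$ of WINNOW, over the features $x_j=a$ and $x_j\ne a$, for all tests $j$ and all $a\in[\ell]\cup\{\bot\}$.
> 2. While $|S|<M$:
>
>    (a) Let $h(u,z,x)$ be the prediction of $W_u$ on $x$ if $u$ occurs in $S$ and $z=\Gamma(u)$, and let it be 1 otherwise. Ask $\mathrm{EQ}(h)$, and halt if the answer is YES.
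>
>    (b) Let $(u,z,x)$ be the counterexample. If $u$ occurs in $S$ and $z=\Gamma(u)$, pass $x$ to $W_u$. Otherwise add the point to $S$ and start $W_u$.
> 3. Let $K_0$ contain only the empty string. For $i=1,\ldots,\lambda$, let $K_i$ consist of the one-bit extensions of strings in $K_{i-1}$ that are plausible for $S$.
> 4. For each $\kappa'\in K_\lambda$, run WINNOW on the target with the following features: "(A) or (B) holds for $\kappa'$," and, for each $j$ and $a$, "exactly one of $x_j=a$ and $\varphi_j(u)=\psi_j(\kappa')$ is true." Halt upon a YES. Move to the next key when the query bound for a disjunction of $J+1$ features is exceeded.

**Fig. 1.** An algorithm for $\mathcal C_k$ whose number of queries is linear in $\ell$.

LEMMA 4.4. *The class $\mathcal C_k$ is EQ-learnable in time $\mathrm{poly}(n,\ell)$ with $\ell\cdot\mathrm{poly}(n)$ queries.*

PROOF. Let $f=f_{\kappa,\theta}$ be the target. First suppose that $r\le r^*$, and run RECOVER_KEY. In this case $\log\ell\le r^*\le\mathrm{poly}(n)$.

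A point added to $S$ has $h=1$, and hence $f=0$. It therefore satisfies $z=\Gamma(u)$, so by Step (2b) its string $u$ is new. It also satisfies $g_\kappa(u)=0$. By (C), the function $x\mapsto f(u,\Gamma(u),x)$ is then a disjunction of $J$ features of $W_u$, one for each test. Every point passed to $W_u$ is a counterexample with respect to this function. By Fact 2.1, Step (2) asks at most $M\cdot\mathrm{poly}(n)$ queries.

If Step (3) is reached, then $S$ consists of $M$ points with distinct strings $u$, and $f$ is 0 on all of them. Every prefix of $\kappa$ is plausible, so $\kappa\in K_\lambda$. By Claim 4.3 we have $|K_i|<M$ for all $i$, so the step takes time $\mathrm{poly}(n,\ell)$.

In Step (4) each of the fewer than $M$ keys costs $\mathrm{poly}(n)$ queries. For $\kappa'=\kappa$ the target is a disjunction of $J+1$ features, so the algorithm halts on this key at the latest. The total number of queries is $M\cdot\mathrm{poly}(n)=\ell\cdot\mathrm{poly}(n)$, and the time is $\mathrm{poly}(n,\ell)$.

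Now suppose that $r>r^*$, so that $2^{r^*}\le2D^2\ell$. Take as features all conjunctions of at most $k$ literals of $u$ and $z$, optionally together with one condition $x_j=a$ or $x_j\ne a$, where $a\in[\ell]$. Since $\log n=O(w)$, their number is at most
$$(2n+1)^k(2n\ell+1)=2^{O(r^*)}\cdot n\ell=\mathrm{poly}(n,\ell).$$
The proof of Lemma 4.2 writes $f$ as a disjunction of at most $n^2$ of them. So WINNOW learns $f$ in time $\mathrm{poly}(n,\ell)$ with $O(n^2\log(n\ell))$ queries. $\square$

**4.3. *Large Alphabets.*** Let $\ell=2^{r^*}$, and read strings of at most $r^*$ bits as letters. Define
$$\mu(u)=\big(u,\ \Gamma(u),\ (\varphi_j(u))_j\big),\qquad\theta(\kappa)=(\psi_j(\kappa))_j .$$
The map $\mu$ does not depend on the key, and it is computable in time $\mathrm{poly}(v)$. Consider $f_{\kappa,\theta(\kappa)}$ at the point $\mu(u)$. Condition (B) fails. So does (C), because its two equalities are now the same equality. Therefore
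$$f_{\kappa,\theta(\kappa)}\circ\mu=g_\kappa\qquad\text{for every key }\kappa.\tag{2}$$
We can now prove the main result.

THEOREM 4.5. *The following statements are equivalent:*

(a) *DNF is EQ-learnable in polynomial time.*

(b) *The class of all unions of boxes is EQ-learnable in time $\mathrm{poly}(n,t,\log\ell)$.*

(c) *Every closed class of unions of boxes that is EQ-learnable in time $\mathrm{poly}(n,t,\ell)$ is EQ-learnable in time $\mathrm{poly}(n,t,\log\ell)$.*

(d) *Every closed class of unions of boxes that is EQ-learnable in time $\mathrm{poly}(n,t,\ell)$ with $\ell\cdot\mathrm{poly}(n,t)$ queries is EQ-learnable in time $\mathrm{poly}(n,t,\log\ell)$.*

PROOF. Corollary 3.2 says that (a) implies (b). Clearly (b) implies (c), and (c) implies (d).

Assume (d), and take $k(v)=v$. By Lemmas 4.2 and 4.4, the class $\mathcal C_k$ is EQ-learnable in time $\mathrm{poly}(n,\log\ell)$. Given a target DNF formula, let $v\ge3$ bound both its number of variables and its number of terms. After adding unused variables, the formula equals $g_\kappa$ for some key $\kappa$. For $\ell=2^{r^*}$, both $n$ and $\log\ell$ are polynomial in $v$. Now (a) follows from (2) and Fact 2.2. $\square$

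Placing many independent copies side by side shows that a limited supply of MQs does not help.

THEOREM 4.6. *There is a closed class $\mathcal C^+$ of unions of boxes, EQ-learnable in time $\mathrm{poly}(n,\ell)$ with $\ell\cdot\mathrm{poly}(n)$ queries, that has the following property. If, for some constant $0<\varepsilon<1$, it is learnable in time $\mathrm{poly}(n,t,\log\ell)$ with EQs and at most $(n+t)^{1-\varepsilon}$ MQs, then DNF is EQ-learnable in polynomial time with polynomial advice (depending only on the size parameters).*

PROOF. Take $k(v)=v$ and write $n_v=v^c$. A function in $\mathcal C^+$ is given by any number $R$ of *copies* $f_1,\ldots,f_R\in\mathcal C_k$ on the same $n_v$ variables. It has $R$ further *selector* variables. Its value is that of $f_e$ if the first nonzero selector is the $e$th, and it is 0 if all selectors are zero.

This class is closed, and each such function is a union of at most $t=Rn_v^2$ boxes in $n=n_v+R$ dimensions. To learn it, run the algorithm of Lemma 4.4 for all the copies in parallel, and pass each counterexample to the copy that it selects. The at most $n$ possible values of $v$ are tried in turn, each within its time and query bounds.

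Let $A$ be an algorithm as in the hypothesis. Fix $v$, let $\ell=2^{r^*}$, and choose $R=\mathrm{poly}(v)$ with $R^\varepsilon>4n_v^2$. Since $n+t\le2Rn_v^2$, algorithm $A$ asks fewer than $R/2$ MQs.

We build a partial run of $A$ in rounds. After $m$ rounds, at most $2m$ copies will have been *fixed*, the run will contain at least $m$ MQs, and its answers will be correct for every choice of the remaining, *free* copies. Such a run has $m<R/2$, so there is a free copy $e$.

Consider the following procedure for learning an unknown $g_\kappa$. It continues the run as if $f_e=f_{\kappa,\theta(\kappa)}$.

- It simulates EQs as in Fact 2.2, using the map $\mu$ and making only the $e$th selector nonzero.
- It answers MQs that select a fixed copy or no copy.
- It aborts on an MQ that selects a free copy (including $e$).

Suppose that the procedure aborts for some key $\kappa$ and some choice of counterexamples. Fix $f_e=f_{\kappa,\theta(\kappa)}$, and extend the run up to the aborting MQ. If the copy that this MQ selects is still free, fix it arbitrarily. Then answer the MQ. By (2) all the answers are correct, so this completes round $m+1$.

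Since $m<R/2$ always holds, in some round the procedure never aborts. It then gives $A$ only correct answers, and so learns every $g_\kappa$ in time $\mathrm{poly}(v)$. The advice consists of $e$, the fixed copies, and the partial run. $\square$

REMARK 4.7. For a general function $k(\cdot)$, the proof of Theorem 4.5 gives the following. If (d) holds merely for classes of unions of $k(n)$-degenerate boxes, then $k(v)$-DNF on $v$ variables is EQ-learnable in time polynomial in $v$ and the number of terms. This includes all functions of $\min\{k(v),\lfloor\log v\rfloor\}$ out of $v$ variables. For unbounded $k$, no polynomial-time algorithm for such juntas is known, even from uniform random examples (see [19]). In contrast, for $k=O(1)$ no MQs are needed [4, Theorem 5.5].

REMARK 4.8. Lemma 3.1 and (2) transform individual examples, and EQ-learnability implies PAC learnability [1]. Hence (a), (b), and (c) remain equivalent when "EQ-learnable" is replaced throughout by "PAC learnable."

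REMARK 4.9. The boxes in $\mathcal C_k$ are numerous and overlap heavily. We do not know whether Theorem 4.5 has an analogue for subclasses of disjoint boxes, or of unions of $O(\log n)$ boxes.

## 5. Reducing a Sublinear Dependency on $\ell$

We now show that statement (d) becomes true unconditionally when $\ell$ is replaced by $\ell^{1-\varepsilon}$ in the query bound. This is a counterpart, for ordered alphabets, of the result of [6] on infinitely many attributes. The proof combines the rounding of [4] with iterative reweighting, as in Clarkson's algorithm [7].

Let $A$ learn a closed class of unions of boxes in time $\mathrm{poly}(n,t,\ell)$, with no MQs and at most $p\,\ell^{1-\varepsilon}$ EQs. Here $p=p(n,t)\ge1$ is a polynomial and $0<\varepsilon<1$ is a constant. Assume that $\ell\ge2$, and put
$$s=2nt,\qquad q=\lceil(2snp)^{1/\varepsilon}\rceil,\qquad m=\lfloor p\,q^{1-\varepsilon}\rfloor .$$
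Then $nm/q\le1/(2s)$. The algorithm in Figure 2 runs $A$ on alphabets of at most $q$ letters. When a run fails, the algorithm cannot tell which counterexample was spoiled by rounding, so it increases the weight of every letter that could be responsible.

> ALGORITHM REWEIGHT_LETTERS
>
> 1. Give weight 1 to each of the letters $1,\ldots,\ell-1$.
> 2. Let $W$ be the total weight. Let $L$ consist of 0 and, for each $j=1,\ldots,q-1$, the least $\sigma$ such that $\{1,\ldots,\sigma\}$ has weight at least $jW/q$.
> 3. Start $A$ on the alphabet $L$. When it asks $\mathrm{EQ}(h)$, ask $\mathrm{EQ}(h')$, where $h'(x)=h(\lfloor x\rfloor)$. Halt upon a YES. Given a counterexample $y$, return $\lfloor y\rfloor$ to $A$. End the run if $A$ has received $m$ counterexamples, exceeds its time bound, or stops.
> 4. Double the weight of every letter in the union of the intervals $\{\lfloor y_i\rfloor+1,\ldots,y_i\}$, taken over all coordinates $i$ and all counterexamples $y$ of this run. Go to Step (2).

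**Fig. 2.** A conversion that uses equivalence queries only.

THEOREM 5.1. *Let $0<\varepsilon<1$ be a constant. Suppose that a closed class of unions of boxes is EQ-learnable in time $\mathrm{poly}(n,t,\ell)$ with $\ell^{1-\varepsilon}\cdot\mathrm{poly}(n,t)$ queries. Then it is EQ-learnable in time $\mathrm{poly}(n,t,\log\ell)$ with $\mathrm{poly}(n,t)\cdot\log\ell$ queries.*

PROOF. We bound the number of times that REWEIGHT_LETTERS executes Step (4).

Consider a run of $A$ that ends without a YES. If all its counterexamples satisfied $f(y)=f(\lfloor y\rfloor)$, then $A$ would have received only correct counterexamples for $f_L$. This is impossible, because $f_L$ belongs to the class and $A$ learns it within its time bound and with at most $m$ queries. Hence $f(y)\ne f(\lfloor y\rfloor)$ for some counterexample $y$. Move from $\lfloor y\rfloor$ to $y$ by increasing one coordinate by 1 at a time. Some move changes the value of $f$, so some interval $\{\lfloor y_i\rfloor+1,\ldots,y_i\}$ contains a sensitive letter. Thus Step (4) doubles the weight of a sensitive letter.

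On the other hand, each interval in Step (4) avoids $L$, and so it has weight at most $W/q$ by the choice of $L$. There are at most $nm$ intervals. The total weight therefore grows by a factor of at most $1+nm/q\le1+1/(2s)$.

There are at most $s$ sensitive letters, so after $T$ executions of Step (4) one of them has been doubled at least $T/s$ times. Consequently
$$2^{T/s}\le\ell\cdot e^{T/(2s)},$$
which gives $T\le4s\log\ell$. The number of queries is at most $m(4s\log\ell+1)=(ntp)^{O(1/\varepsilon)}\log\ell$.

Finally, the weights form a step function with $O(nmT+1)$ steps and values at most $2^T$. Storing them in this form, Steps (2) and (4) take time $\mathrm{poly}(n,t,\log\ell)$. So does Step (3), since $|L|\le q=\mathrm{poly}(n,t)$. $\square$

Together with Lemma 4.4 and (2), this determines the exponent of $\ell$ for our class.

COROLLARY 5.2. *Suppose that DNF is not EQ-learnable in polynomial time, and let $k(v)=v$. For algorithms that run in time $\mathrm{poly}(n,\ell)$ without MQs, the class $\mathcal C_k$ is learnable with $\ell\cdot\mathrm{poly}(n)$ queries, and it is not learnable with $\ell^{1-\varepsilon}\cdot\mathrm{poly}(n)$ queries for any $\varepsilon>0$. With MQs it is learnable in time $\mathrm{poly}(n,\log\ell)$.*

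REMARK 5.3. For constant $k$, WINNOW over all $k$-degenerate boxes learns unions of $t$ of them in time $\mathrm{poly}(n,t,\ell)$ with $O(t\log(n\ell))$ queries. Theorem 5.1 thus recovers [4, Theorem 5.5] by a conversion that does not look inside the given algorithm.
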